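\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On Insufficient Excitation in Data-Driven Control: A Graded Version of Willems' Fundamental Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank guarantee of Willems' fundamental lemma holds for horizon $L$ once the input is persistently exciting of order $L+k$, with $k$ at least the degree of the minimal polynomial of the state matrix. We study how much of the guarantee survives for smaller $k$, in discrete time and without noise. First, for any linear system with $m$ inputs, we prove that the input-state data matrix has rank at least $mL+\sum_i\min\{d_i,k\}$. Here $d_i$ are the degrees of the invariant factors of the state matrix on the subspace reachable from the initial states of the data. The bound is attained whenever $L+k$ is at least the dimension of that subspace. Second, for every controllable system and all $L$ and $k$, we characterize the worst-case rank exactly and attain it with one trajectory. For almost every input matrix, it is given by a short recursion in the $d_i$ and the controllability indices. It follows that an order of excitation independent of the number of agents reveals all but a prescribed fraction of the state directions in a network of controllable agents of bounded order, coupled through their inputs.
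\end{abstract}

\section{Introduction}
Willems' fundamental lemma \cite{willems2005} tells us when recorded data can stand in for a model of the linear time-invariant system
\begin{subequations}\label{sys}
\begin{align}
x_{t+1}&=Ax_t+Bu_t,\\
y_t&=Cx_t+Du_t,
\end{align}
\end{subequations}
with input $u_t\in\R^m$, state $x_t\in\R^n$ and output $y_t\in\R^p$. For a controllable system, the length-$L$ windows of the data span all length-$L$ trajectories if the input is persistently exciting of order $L+n$, in one experiment \cite{willems2005} or collectively in several \cite{waarde2020}. This fact underlies data-driven simulation \cite{markovsky2008}, feedback design \cite{depersis2020} and predictive control \cite{coulson2019}. Yu et al.\ \cite{yu2021} removed the controllability assumption, and they lowered the order to $L+d_1$, where $d_1$ is the degree of the minimal polynomial of $A$.

The minimal polynomial is only the first invariant factor of $A$. Moreover, $d_1=n$ for a typical matrix, so the required order may be out of reach for a large system. This suggests two questions. First, what does excitation of order $L+k$ guarantee when $k<d_1$, and do the other invariant factors play a role? Second, for a given system, exactly how many dimensions can such data miss?

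Earlier work concentrates on whether anything is missed at all. Conditions under which excitation passes from the input to the state go back to \cite{green1986}; see \cite{berberich2023} for a quantitative form and \cite{shakouri2026} for tests that use prior knowledge. An input that is not persistently exciting of order $L+n$ fails for some controllable system, constructed to suit that input \cite{shakouri2025}. For a single input, \cite{markovsky2023} and \cite{yang2026} describe the exceptional initial states at which lower orders fail, and \cite{yang2026} computes the rank of the data produced by a signal generator. For several inputs, a numerical example in \cite{borghesi2025} shows that $n$ cannot be replaced by the controllability index. To our knowledge, the rank guaranteed for a multi-input system between the orders $L$ and $L+d_1$ has not been determined.

We show that the $k$-th order of excitation beyond $L$ adds to the guaranteed rank one dimension for each invariant factor of degree at least $k$. The invariant factors are taken on the subspace reachable from the initial states of the data, and controllability is not needed. The rank statement of \cite{yu2021} is the case $k\ge d_1$. Our bound is attained for every system if $L+k\ge n$. For shorter horizons more can be guaranteed, and for controllable systems we characterize the worst case for all $L$ and $k$. We also give an explicit bound on it, which is exact for almost every $B$ and in several structured cases. In particular, a controllable system with controllability index $\kappa_1$ misses at most $n(\kappa_1+L)/(\kappa_1+L+k)$ dimensions, however large $d_1$ is.

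Section~\ref{sec:theory} states the results, Section~\ref{sec:app} applies them to predictive control and to multi-agent systems, and Section~\ref{sec:concl} concludes. All theorems and corollaries are proved in the Appendix.

\textit{Notation:} The non-negative and positive integers are $\mathbb N$ and $\mathbb N_+$, and $a_+=\max\{a,0\}$. The vector $f_{[i,j]}$ stacks the samples $f_i,\dots,f_j$ of a signal $f$. The Hankel matrix $H_h(f_{[i,j]})$ has columns $f_{[t,t+h-1]}$, $i\le t\le j-h+1$. We list the degrees of the invariant factors of a linear map as $d_1\ge d_2\ge\cdots$, padded with zeros, and put $\delta_j=d_1+\dots+d_j$ and $\delta_0=0$. The controllability indices of a controllable pair $(A,B)$ are $\kappa_1\ge\dots\ge\kappa_m\ge0$; they sum to $n$. The Kronecker product is $\otimes$.

\section{A graded fundamental lemma}\label{sec:theory}
Fix $L\in\mathbb N_+$ and $k\in\mathbb N$. A \emph{data set} consists of $\tau\in\mathbb N_+$ trajectories $(u^i,x^i,y^i)$ of \eqref{sys}, the $i$-th of which is defined for $0\le t\le T^i-1$. For $1\le h\le\min_iT^i$, put
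\[
\cH_h=\begin{bmatrix}
H_1(x^1_{[0,T^1-h]})&\cdots&H_1(x^\tau_{[0,T^\tau-h]})\\
H_h(u^1_{[0,T^1-1]})&\cdots&H_h(u^\tau_{[0,T^\tau-1]})
\end{bmatrix}.
\]
Following \cite{waarde2020}, the data set is \emph{persistently exciting of order $h$} if $h\le\min_iT^i$ and the last $mh$ rows of $\cH_h$ are linearly independent.

Let $X_0=[x^1_0\ \cdots\ x^\tau_0]$, and let $\cS$ be the smallest $A$-invariant subspace containing $\im B$ and $\im X_0$. This is the subspace written $\mathcal R+\mathcal K[x_0^1,\dots,x_0^\tau]$ in \cite{yu2021}, and it equals $\R^n$ if $(A,B)$ is controllable. It contains every recorded state, so $\im\cH_L\subseteq\cS\times\R^{mL}$.

\begin{definition}
The \emph{defect} of a data set is
\[
e=\dim\cS+mL-\rank\cH_L .
\]
\end{definition}

By \cite[Thm.~1]{yu2021}, excitation of order $L+k$ gives $e=0$ when $k$ is at least the degree of the minimal polynomial of $A$. The first theorem covers every $k$.

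\begin{theorem}\label{thm:graded}
Let a data set of \eqref{sys} be persistently exciting of order $L+k$, and let $d_1\ge d_2\ge\cdots$ be the degrees of the invariant factors of $A|_{\cS}$. Then
\begin{equation}\label{eq:graded}
\rank\cH_L\ge mL+\sum_i\min\{d_i,k\},
\end{equation}
or equivalently $e\le\sum_i(d_i-k)_+$.

Conversely, every $A$-invariant subspace that contains $\im B$ and has dimension at most $L+k$ is the subspace $\cS$ of a data set that is persistently exciting of order $L+k$ and satisfies \eqref{eq:graded} with equality.
\end{theorem}

If the horizon is short, the matrix $B$ also limits the defect. For controllable systems, the following notion captures the limit exactly.

\begin{definition}\label{def:adm}
A family $(\xi_i,q_i)_{i=1}^r$, with $r\in\mathbb N$, $\xi_i\in\R^{1\times n}$ and $q_i\in\mathbb N_+$, is \emph{admissible} if
\begin{itemize}
\item[(C1)] $\xi_iA^jB=0$ whenever $0\le j\le q_i-L-2$;
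\item[(C2)] the rows $\xi_iA^j$, $1\le i\le r$, $0\le j<q_i+k$, are linearly independent.
\end{itemize}
We write $\gamma(A,B)$ for the largest value of $q_1+\dots+q_r$ over all admissible families. It depends on $L$ and $k$.
\end{definition}

To see the meaning of these conditions, let $L=1$ and suppose that the input holds $\xi x_t$ at zero. Then $\xi Ax_t+\xi Bu_t$ is zero as well, which gives $q=2$ linear relations among the entries of $(x_t,u_t)$. A further shift produces a third one provided $\xi B=0$, which is (C1). Condition (C2) ensures that the relations, shifted up to $k$ more times, never combine into a relation among the inputs alone.

\begin{theorem}\label{thm:exact}
Let $(A,B)$ be controllable. The largest defect of a data set that is persistently exciting of order $L+k$ equals $\gamma(A,B)$. For every $T\ge n+(m+1)(L+k)$, it is attained by a single trajectory of length $T$.
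\end{theorem}

We next evaluate $\gamma(A,B)$. From the invariant factors of $A$ and the controllability indices of $(A,B)$, define $\Delta_0=0$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
\Delta_j&=\min\{\Delta_{j-1}+\kappa_j+L,\ \delta_j-jk\},\quad 1\le j\le m,\\
\Delta&=\max\{\Delta_0,\dots,\Delta_m\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:formula}
Every controllable pair satisfies $\gamma(A,B)\le\Delta$. Equality holds in each of the following cases:
\begin{itemize}
\item[(a)] $d_1\le L+k+1$;
\item[(b)] $\kappa_i=d_i$ for $1\le i\le m$, as happens when $m=1$;
\item[(c)] $\rank B=n$.
\end{itemize}
In cases (a) and (b), $\Delta=\sum_i(d_i-k)_+$.

Moreover, fix $A$. Among the matrices $B\in\R^{n\times m}$ for which $(A,B)$ is controllable with prescribed indices, equality holds on a dense subset. Among all $B\in\R^{n\times m}$ for which $(A,B)$ is controllable, it holds almost everywhere.
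\end{theorem}

Thus $\Delta$ is the best bound on the defect of a controllable system that can be stated in terms of $A$ and the controllability indices.

\begin{remark}
Strict inequality does occur. Let $L=k=1$ and
\[
A=\diag(1,2,3,4),\qquad
B=\begin{bmatrix}1&1&1&0\\0&0&0&1\end{bmatrix}^{\top}.
\]
Then $d_1=4$, $(\kappa_1,\kappa_2)=(3,1)$ and $\Delta=3$. By (C2), an admissible family with sum $3$ must have $r=1$. Then (C1) forces the last entry of $\xi_1$ to vanish, so $\xi_1,\dots,\xi_1A^3$ are dependent. Hence $\gamma(A,B)<\Delta$. Since $d_1=L+k+2$, the constant in (a) cannot be increased.
\end{remark}

When $d_1=n$, Theorem~\ref{thm:graded} secures only one dimension per order of excitation. If the controllability index is small, the first few orders are in fact worth much more.

\begin{corollary}\label{cor:fraction}
Every controllable pair satisfies
\begin{equation}\label{eq:fraction}
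\gamma(A,B)\le\frac{\kappa_1+L}{\kappa_1+L+k}\,n .
\end{equation}
Suppose that $n=m\kappa$ with $\kappa\in\mathbb N_+$, and write $n=a(\kappa+L+k)+b$ with $a\in\mathbb N$ and $0\le b<\kappa+L+k$. Then
\begin{equation}\label{eq:generic}
\gamma(A,B)=a(\kappa+L)+(b-k)_+
\end{equation}
for almost every $(A,B)$, and for every pair with $d_1=n$ and $B$ invertible.
\end{corollary}

\begin{remark}
For $b=0$, \eqref{eq:generic} gives equality in \eqref{eq:fraction}. For $k=\kappa$, it gives $\gamma(A,B)\ge(n-\kappa)/2$. So the failure observed in \cite{borghesi2025} is not an isolated one: for almost every system with $n=m\kappa$ and $m$ large, data of order $L+\kappa$ can miss nearly half of the state directions, or more.
\end{remark}

Finally, we pass to input-output data. Let $\cO$ be the unobservable subspace, and let $(\hat A,\hat B,\hat C,D)$ be the observable system induced on $\R^n/\cO$. Let $\cB$ be the space of length-$L$ input-output trajectories with initial state in $\cS+\cO$. Let $\cP\subseteq\cB$ be the span of the length-$L$ input-output windows of the data. In the terminology of \cite{yu2021}, $\cP$ consists of the \emph{parameterizable} trajectories.

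\begin{corollary}\label{cor:io}
Let $\hat d_1\ge\hat d_2\ge\cdots$ be the degrees of the invariant factors of $\hat A$ on $(\cS+\cO)/\cO$. If the data set is persistently exciting of order $L+k$, then
\begin{equation}\label{eq:io}
\dim\cB-\dim\cP\le\sum_i(\hat d_i-k)_+ .
\end{equation}
If $(A,B)$ is controllable, the following also hold.
\begin{itemize}
\item[(a)] If $L$ is at least the observability index of $(\hat C,\hat A)$, the largest value of $\dim\cB-\dim\cP$ over all such data sets is $\gamma(\hat A,\hat B)$.
\item[(b)] For any $L$, all such data sets satisfy $\cP=\cB$ if and only if $k\ge\hat d_1$.
\end{itemize}
\end{corollary}

The sufficiency in (b) is \cite[Thm.~1]{yu2021}, applied to the observable quotient. The necessity shows that the order found there is then optimal for each individual controllable system.

\section{Applications}\label{sec:app}
We revisit the two applications of \cite{yu2021}, this time with less excitation than they require.

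\subsection{Predictive control with online data}
Consider a controller that predicts with the Hankel matrix of all the samples recorded so far along one trajectory. Here $L$ is the combined length of its past and future windows. Suppose that the first $T$ samples are persistently exciting of order $L+k$. Call a time $t\ge T$ a \emph{miss} if the length-$L$ window ending at $t$ is not parameterizable by the samples up to time $t-1$. At a miss, the system has produced a trajectory that the data-based predictor ruled out.

By \cite[Cor.~1]{yu2021}, misses never occur if $k$ is at least the degree of the minimal polynomial. For smaller $k$ we can count them. Prolonging the trajectory changes neither $\cS$ nor $\cB$, and $\dim\cP$ grows, by one, exactly at the misses. By Corollary~\ref{cor:io}, there are at most $\sum_i(\hat d_i-k)_+$ misses over the whole infinite horizon. This holds whatever inputs the controller applies, and without controllability.

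If the system is controllable and observable and $L$ is at least its observability index, then the largest possible number of misses is exactly $\gamma(A,B)$. To attain it, start with the trajectory of Theorem~\ref{thm:exact} and continue with an input that is persistently exciting of order $L+n$.

\subsection{Identification of multi-agent systems}
Consider $N$ controllable agents $(A_i,B_i)$, each with $\bar n$ states, coupled through their inputs by an arbitrary gain $K$:
\[
B=\diag(B_1,\dots,B_N),\quad A=\diag(A_1,\dots,A_N)+BK .
\]
If $L=1$ and each recorded state is measured together with its successor, the pairs consistent with the data form an affine space of dimension $ne$. So $e$ measures what remains unidentified.

The homogeneous network of \cite{yu2021} has $A=I_N\otimes\bar A$ and $B=I_N\otimes\bar B$. If $\bar A$ has distinct eigenvalues, then $d_1=\dots=d_N=\bar n$. For $L+k+1\ge\bar n$, Theorem~\ref{thm:formula}(a) gives
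\[
\gamma(A,B)=N(\bar n-k)_+ .
\]
Falling one order short of $L+\bar n$ can therefore cost $N$ dimensions at once.

If instead the agents differ and $A$ has distinct eigenvalues, then $d_1=N\bar n$. By Corollary~\ref{cor:io}(b) with $C=I$, no order below $L+N\bar n$ guarantees $e=0$. However, feedback preserves the controllability indices, so $\kappa_1\le\bar n$. By \eqref{eq:fraction}, for every $\varepsilon>0$,
\[
k\ge(\bar n+L)/\varepsilon\quad\Longrightarrow\quad e\le\varepsilon n ,
\]
regardless of $N$ and $K$.

Table~\ref{tab} compares the two situations for fully actuated agents. Its entries are computed from \eqref{eq:rec} and are exact by Theorem~\ref{thm:formula}(c). It also shows that the worst case is not additive over decoupled agents. At $k=1$, one agent of the homogeneous network has defect at most $2$, yet $25$ of them can have defect $66$.

\begin{table}[ht]
\caption{Worst-case defect for $N=25$, $\bar n=4$, $B=I_{100}$ and $L=1$. The matrix $\bar A$ has distinct eigenvalues.}
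\label{tab}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{l|cccccccccc}
$k$&0&1&2&3&4&8&18&48&99&100\\\hline
$A=I_{25}\otimes\bar A$&100&66&50&25&0&0&0&0&0&0\\
$d_1=100$&100&66&50&40&32&20&10&4&1&0
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
Below the order of excitation set by the minimal polynomial, the other invariant factors govern how much of the fundamental lemma survives. We determined the worst-case rank for all controllable systems, and for arbitrary systems when $L+k\ge\dim\cS$. For uncontrollable systems with $L+k<\dim\cS$ we have only bounds. That case remains open, as do singular value estimates suited to noisy data.

\section*{Appendix}
The proofs shift vectors in the left kernel of the data matrix, as in \cite{willems2005,waarde2020,yu2021}, but treat the whole kernel at once. They use the module attached to a linear system \cite{fliess1990} and reduced polynomial bases \cite{forney1975}.

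\paragraph*{Classical facts}
We use two published results; see also \cite{kailath1980}.

(F1) \emph{Controller form} \cite{brunovsky1970}. The pair $(A,B)$ is controllable with nonzero indices $\kappa_1\ge\dots\ge\kappa_\mu$ if and only if there are rows $\zeta_1,\dots,\zeta_\mu\in\R^{1\times n}$ and independent rows $g_1,\dots,g_\mu\in\R^{1\times m}$ such that the $\zeta_iA^j$, $0\le j<\kappa_i$, form a basis of $\R^{1\times n}$ and
\begin{equation}\label{eq:brun}
\zeta_iA^jB=0\quad(0\le j\le\kappa_i-2),\qquad \zeta_iA^{\kappa_i-1}B=g_i .
\end{equation}

(F2) \emph{Rosenbrock's theorem} \cite{rosenbrock1970}. Let $c_1\ge\dots\ge c_r\ge1$ be integers with sum $n$. There is a matrix $B'$ such that $(A,B')$ is controllable with nonzero indices $c_1,\dots,c_r$ if and only if
\begin{equation}\label{eq:major}
c_1+\dots+c_j\le\delta_j,\qquad 1\le j\le r .
\end{equation}
This is equivalent to the usual statement on assigning invariant factors by feedback, since feedback and similarity preserve the indices. We need the following standard consequence.

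\begin{lemma}\label{lem:krylov}
Let $c_1\ge\dots\ge c_r\ge1$ be integers. There are rows $\xi_1,\dots,\xi_r$ such that the $\xi_iA^j$, $0\le j<c_i$, are independent if and only if \eqref{eq:major} holds.
\end{lemma}

\begin{proof}
Suppose \eqref{eq:major} holds, and append ones to the list until its sum is $n$. The inequalities persist because $\delta_j\ge\min\{\delta_{j-1}+1,n\}$. Now apply (F2) and then (F1).

Conversely, let $Z$ be the span of all $\xi_iA^l$ with $i\le j$ and $l\ge0$. Let $\alpha$ be the $j$-th invariant factor of $A$, with $\alpha=1$ if $d_j=0$. The rational canonical form gives
\[
\dim Z\alpha(A)\le\rank\alpha(A)=\delta_j-jd_j .
\]
Division by $\alpha$ shows that $Z/Z\alpha(A)$ is spanned by the classes of the $jd_j$ rows $\xi_iA^l$, $i\le j$, $l<d_j$. Hence $c_1+\dots+c_j\le\dim Z\le\delta_j$.
\end{proof}

\paragraph*{Linear relations and their shifts}
Let $\cM$ be the space of sequences $v=(\xi,\eta_0,\eta_1,\dots)$ with $\xi\in\R^{1\times n}$, $\eta_j\in\R^{1\times m}$, and finitely many $\eta_j$ nonzero. Along a trajectory, $v$ takes the values $v[t]=\xi x_t+\sum_j\eta_ju_{t+j}$. Define
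\[
sv=(\xi A,\xi B,\eta_0,\eta_1,\dots),\qquad \pi(v)=\xi .
\]
This makes $\cM$ an $\R[s]$-module, with $(sv)[t]=v[t+1]$ and $\pi(sv)=\pi(v)A$.

For $h\ge0$, let $\cF_h$ consist of the $v$ with $\eta_j=0$ for all $j\ge h$. For $h<0$, let $\cF_h$ consist of the $(\xi,0,0,\dots)$ with $\xi A^jB=0$ for $0\le j<-h$. These spaces increase with $h$, and
\begin{equation}\label{eq:shift}
v\in\cF_h\iff sv\in\cF_{h+1},\qquad h\in\mathbb Z .
\end{equation}
Condition (C1) holds if and only if $\xi_i\in\pi(\cF_{L+1-q_i})$ for all $i$.

We regard the left kernel of $\cH_h$ as a subspace of $\cF_h$. A data set with all $T^i\ge h$ is persistently exciting of order $h$ exactly when $\pi$ is injective on this subspace. If $\cS=\R^n$, the defect is the dimension of the left kernel of $\cH_L$.

\begin{lemma}\label{lem:realize}
Let $(A,B)$ be arbitrary. For $1\le i\le r$, let $q_i\in\mathbb N_+$ and $v_i\in\cF_{L+1-q_i}$, and suppose that the rows $\xi_i=\pi(v_i)$ satisfy (C2). Let $\mathcal D$ be the space of all $(x_0,u_{[0,L+k-1]})$ such that
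\begin{equation}\label{eq:constraints}
(s^jv_i)[0]=0,\qquad 1\le i\le r,\quad 0\le j<q_i+k .
\end{equation}
Then the length-$(L+k)$ trajectories determined by a basis of $\mathcal D$ are persistently exciting of order $L+k$. The left kernel of their matrix $\cH_L$ contains the $\sum_iq_i$ independent elements $s^jv_i$, $0\le j<q_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, the elements in \eqref{eq:constraints} lie in $\cF_{L+k}$, so $\mathcal D$ is well defined. By (C2), they are independent, and \eqref{eq:constraints} can be solved for $x_0$ whatever the input. Hence the inputs of a basis of $\mathcal D$ span $\R^{m(L+k)}$. For $j<q_i$ we have $s^jv_i\in\cF_L$, and $(s^jv_i)[t]=(s^{j+t}v_i)[0]=0$ for $0\le t\le k$.
\end{proof}

Now suppose that $(A,B)$ is controllable. Complete the rows $g_i$ of (F1) to a basis $g_1,\dots,g_m$ of $\R^{1\times m}$. Put $z_i=(\zeta_i,0,0,\dots)$ for $i\le\mu$ and $z_i=(0,g_i,0,\dots)$ for $i>\mu$. Then, for all $h\in\mathbb Z$,
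\begin{equation}\label{eq:basis}
\{s^jz_i:\ 0\le j<\kappa_i+h\}\ \text{ is a basis of }\cF_h .
\end{equation}
For $h=0$ this is (F1). It passes from $h\ge0$ to $h+1$ because $s^{\kappa_i+h}z_i$ lies in $\cF_{h+1}$ and has $\eta_h=g_i$. In particular, $\cM$ is free with basis $z_1,\dots,z_m$. The case $h<0$ then follows from \eqref{eq:shift}.

The \emph{depth} of $v\ne0$ is the least $h$ with $v\in\cF_h$; it is at least $1-\kappa_1$. Suppose $v=\sum_lp_l(s)z_l$ has depth $h$. Its \emph{leading vector} in $\R^m$ has as $l$-th entry the coefficient of $s^{\kappa_l+h-1}$ in $p_l$, taken to be zero if the exponent is negative. Multiplication by $s$ raises the depth by one and preserves the leading vector.

Call a list $v_1,\dots,v_r$, with depths $h_1,\dots,h_r$, \emph{reduced} if its leading vectors are independent. In that case the top terms of a nontrivial combination $\sum_ia_i(s)v_i$ cannot cancel, so the combination is nonzero and has depth $\max_i(\deg a_i+h_i)$. Hence the list is a basis of the submodule $\cN$ that it generates, and
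\begin{equation}\label{eq:reduced}
\{s^jv_i:\ 0\le j\le h-h_i\}\ \text{ is a basis of }\cN\cap\cF_h .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $Y$ be a finite-dimensional real subspace of $\R[s]^{1\times m}$ whose span over the field $\R(s)$ has dimension $r$. Then $\dim(Y+sY)\ge\dim Y+r$.
\end{lemma}

\begin{proof}
Let $c=\dim(Y+sY)-\dim Y$. The subspace $Y'=\{v\in Y:sv\in Y\}$ has codimension $c$ in $Y$. Let the rows of $P_1$ be a basis of $Y'$, and let the $c$ rows of $P_2$ complete it to a basis of $Y$. Then $sP_1=E_1P_1+E_2P_2$ for real matrices $E_1,E_2$, so $P_1=(sI-E_1)^{-1}E_2P_2$. Thus $r\le c$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:extract}
Let $(A,B)$ be controllable, and let a data set with defect $e$ be persistently exciting of order $L+k$. Then there is an admissible family with $\sum_iq_i\ge e$ and
\begin{equation}\label{eq:normal}
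r\le m,\qquad q_1\ge\dots\ge q_r,\qquad q_i\le\kappa_i+L .
\end{equation}
\end{lemma}

\begin{proof}
Let $V\subseteq\cF_L$ be the left kernel of $\cH_L$, and let $\cN$ be the submodule that it generates.

We first construct a reduced basis of $\cN$ inside $\cF_L$. Start with a real basis of $V$. Suppose that the leading vectors of the current list satisfy a nontrivial relation with coefficients $\lambda_i$. Let $v_l$ have the greatest depth among the $v_i$ with $\lambda_i\ne0$, and replace it by $\sum_{\lambda_i\ne0}\lambda_is^{h_l-h_i}v_i$. The new element has smaller depth, or is zero and is deleted, and the list still generates $\cN$. Depths are bounded below, so the process ends with a reduced list $v_1,\dots,v_\rho$, where $\rho\le m$. Number it so that $h_1\le\dots\le h_\rho\le L$. Then
\begin{equation}\label{eq:depth}
h_i\ge1-\kappa_i .
\end{equation}
Otherwise the leading vectors of $v_1,\dots,v_i$ would all vanish in positions $i,\dots,m$, contrary to their independence.

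Next let $W=V+sV+\dots+s^kV\subseteq\cN\cap\cF_{L+k}$. For $v\in V$, $0\le j\le k$ and $0\le t\le T^i-L-k$, we have $(s^jv)[t]=v[t+j]=0$ along the $i$-th trajectory. Thus $W$ lies in the left kernel of $\cH_{L+k}$, and $\pi$ is injective on $W$. Applying Lemma~\ref{lem:growth} $k$ times gives $\dim W\ge e+\rho k$. Put $\xi_i=\pi(v_i)$. By \eqref{eq:reduced}, the rows
\begin{equation}\label{eq:rows}
\xi_iA^j,\qquad 1\le i\le\rho,\quad 0\le j\le L+k-h_i,
\end{equation}
span a space that contains $\pi(W)$, and so has dimension at least $e+\rho k$.

Finally, order all pairs $(i,j)$, $j\ge0$, first by $j+h_i$ and then by $i$. Keep $\xi_iA^j$ if it is not a combination of the rows that precede it. The map $(i,j)\mapsto(i,j+1)$ preserves the order. Multiplying a dependence by $A$ therefore shows that if $\xi_iA^j$ is discarded, so is $\xi_iA^{j+1}$. The rows \eqref{eq:rows} form an initial segment of the order. Hence their span has a basis of the form $\xi_iA^j$, $0\le j<c_i$, with
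\[
c_i\le L+k+1-h_i,\qquad \sum_ic_i\ge e+\rho k .
\]
Put $q_i=c_i-k$, so that $\sum_iq_i\ge e$. Since $h_i\le L+1-q_i$, we have $v_i\in\cF_{L+1-q_i}$, and \eqref{eq:depth} gives $q_i\le\kappa_i+L$. Deleting the indices with $q_i\le0$ leaves an admissible family with sum at least $e$. At most $i-1$ of its integers exceed $\kappa_i+L$, so sorting them gives \eqref{eq:normal}.
\end{proof}

The last lemma removes controllability by treating initial states as the effect of additional inputs.

\begin{lemma}\label{lem:reduce}
Let a data set of an arbitrary system be persistently exciting of order $L+k$, with $\cS\ne\{0\}$. Then the controllable pair $(A|_{\cS},[B\ X_0])$ has a data set with the same defect that is persistently exciting of order $L+k$.
\end{lemma}

\begin{proof}
Denote the additional input by $w_t\in\R^\tau$. Extend the $i$-th trajectory to the times $-(L+k)\le t\le-1$ by setting $x_t=0$ and $u_t=0$ there. Let $w_{-1}$ be the $i$-th unit vector, and let $w_t=0$ at all other times. The result is a trajectory of $x_{t+1}=Ax_t+Bu_t+X_0w_t$ in $\cS$.

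Consider the windows of length $h\in\{L,L+k\}$. Those starting at $t\ge0$ are the original windows, with zero $w$-part. Those starting at $t<-h$ are zero. The $w$-parts of the remaining $\tau h$ windows are the standard basis of $\R^{\tau h}$. So the rank of $\cH_h$ and the rank of its input rows both increase by exactly $\tau h$. As the number of inputs increases by $\tau$, the excitation property and the defect are preserved.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:graded}}
Both statements are immediate for the zero subspace. Otherwise, apply Lemma~\ref{lem:reduce} and then Lemma~\ref{lem:extract}. This gives $q_1\ge\dots\ge q_r$ with sum at least $e$, and rows satisfying (C2) for $A|_{\cS}$. By Lemma~\ref{lem:krylov} with $c_i=q_i+k$,
\[
e\le\sum_{i=1}^rq_i\le\delta_r-rk\le\sum_i(d_i-k)_+ .
\]
This is \eqref{eq:graded}, because $\dim\cS=\sum_id_i$.

For the converse, restrict the system to the given subspace. We may thus assume that the subspace is $\R^n$ and that $n\le L+k$. Let $r$ be the number of $i$ with $d_i>k$, and put $q_i=d_i-k$ for $i\le r$. Lemma~\ref{lem:krylov} supplies rows $\xi_i$ satisfying (C2). Let $v_i$ have state part $\xi_i$ and exactly one nonzero $\eta_j$, at $j=\delta_{i-1}$. Since $\delta_i\le L+k$, we have $v_i\in\cF_{\delta_{i-1}+1}\subseteq\cF_{L+1-q_i}$. Take the data set of Lemma~\ref{lem:realize}.

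The last nonzero input coefficient of $s^jv_i$ is at position $\delta_{i-1}+j$. These positions are distinct for $i\le r$ and $0\le j<d_i$. So the input parts of the equations \eqref{eq:constraints} are independent, and the equations can be solved for the input whatever $x_0$ is. The initial states of the data therefore span $\R^n$. Thus $\cS=\R^n$, and Lemma~\ref{lem:realize} gives $e\ge\sum_i(d_i-k)_+$. \qed

\paragraph*{Proof of Theorem~\ref{thm:exact}}
Lemma~\ref{lem:extract} gives $e\le\gamma(A,B)$. Lemma~\ref{lem:realize}, applied to an optimal family, gives a data set with $e=\gamma(A,B)$. Applying Lemma~\ref{lem:extract} to this data set shows that some optimal family $(\xi_i,q_i)_{i=1}^r$ satisfies \eqref{eq:normal}. We use that family to construct a single trajectory.

Put $q_i=-k$ for $r<i\le m$. For all $i\le m$, put $h_i=L+1-q_i$, so that $\kappa_i+h_i-1\ge0$. Given $(v_1,\dots,v_m)\in\cF_{h_1}\times\dots\times\cF_{h_m}$, write $v_i=\sum_lP_{il}(s)z_l$ and let $\chi=\det P$. By \eqref{eq:basis}, $\deg P_{il}\le\kappa_l+h_i-1$. Hence
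\[
\deg\chi\le\nu:=\sum_{i=1}^m(\kappa_i+h_i-1)\le n+m(L+k).
\]
The coefficient of $s^\nu$ in $\chi$ is the determinant of the matrix whose $(i,l)$ entry is the coefficient of $s^{\kappa_l+h_i-1}$ in $P_{il}$. So if $\deg\chi=\nu$, then $v_i$ has depth $h_i$ and the list is reduced. Consider two conditions on the tuple:
\begin{itemize}
\item[(i)] the rows $\pi(v_i)A^j$, $i\le r$, $0\le j<q_i+k$, are independent;
\item[(ii)] $\chi$ has degree $\nu$ and no repeated complex root.
\end{itemize}
Each fails on an algebraic subset of the real vector space of tuples. Condition (i) holds for some tuple because the family is admissible. Condition (ii) holds when $P$ is diagonal, $\deg P_{ii}=\kappa_i+h_i-1$, and all roots are distinct. Both algebraic subsets are therefore proper, and we can fix a tuple satisfying (i) and (ii).

Let $\cN$ be the submodule generated by this tuple. By \eqref{eq:reduced},
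\[
\dim(\cN\cap\cF_L)=\sum_{i=1}^rq_i=\gamma(A,B),
\]
and $\cN\cap\cF_{L+k}$ has the basis $s^jv_i$, $i\le r$, $0\le j<q_i+k$. By (i), $\pi$ is injective on $\cN\cap\cF_{L+k}$. In particular $\cN\ne\cM$, so $\nu\ge1$.

By (ii), the Smith form of $P$ is $\diag(1,\dots,1,\chi)$ up to a constant factor. Thus $\cM/\cN\cong\R[s]/(\chi)$. Represent the class of $v\in\cM$ by a polynomial of degree less than $\nu$, and let $\omega(v)$ be its coefficient of $s^{\nu-1}$. If $v\notin\cN$ and this polynomial has degree $j$, then $\omega(s^{\nu-1-j}v)\ne0$. If $v\in\cN$, then $\omega(s^tv)=0$ for all $t$.

Like every linear functional on $\cM$, $\omega$ has the form $\omega(v)=\xi x_0+\sum_j\eta_ju_j$ for some $x_0,u_0,u_1,\dots$. Along the trajectory with this initial state and input, $v[t]=\omega(s^tv)$. Truncate it to length $T\ge n+(m+1)(L+k)$. For $h\in\{L,L+k\}$, the matrix $\cH_h$ has at least $\nu$ columns, so its left kernel is $\cN\cap\cF_h$. The trajectory is therefore persistently exciting of order $L+k$ and has defect $\gamma(A,B)$. \qed

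\paragraph*{Proof of Theorem~\ref{thm:formula}}
Take an optimal family satisfying \eqref{eq:normal}, as in the preceding proof. Lemma~\ref{lem:krylov} gives $q_1+\dots+q_j\le\delta_j-jk$ for $j\le r$. Since also $q_j\le\kappa_j+L$, induction gives $q_1+\dots+q_j\le\Delta_j$. Hence $\gamma(A,B)\le\Delta$.

For the equality statements, now put $q_i=\Delta_i-\Delta_{i-1}$, so that $q_i\le\kappa_i+L$. This sequence is non-increasing. Indeed, if $q_i=\kappa_i+L$, then $q_{i+1}\le\kappa_{i+1}+L\le q_i$. Otherwise $\Delta_i=\delta_i-ik$. Since $\Delta_j\le\delta_j-jk$ for every $j$, we then get
\[
q_{i+1}\le d_{i+1}-k\le d_i-k\le q_i .
\]
Let $r$ be the number of positive $q_i$, so that $\Delta=q_1+\dots+q_r$. The integers $c_i=q_i+k$, $i\le r$, satisfy \eqref{eq:major}. By Lemma~\ref{lem:krylov}, (C2) holds for some rows $\xi_1,\dots,\xi_r$, and hence for all rows outside a proper algebraic set. It remains to satisfy (C1) at the same time.

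In cases (a) and (c), $q_1=\min\{\kappa_1+L,d_1-k\}\le L+1$, so (C1) is vacuous.

In cases (a) and (b), $d_i-k\le\kappa_i+L$ for all $i\le m$. For (a), this uses that $\kappa_i=0$ implies $d_i=0$, which follows from (F2). So $\Delta_i=\delta_i-ik$ and $q_i=d_i-k$. Since (F2) also gives $d_i=0$ for $i>m$, we obtain $\Delta=\sum_i(d_i-k)_+$. In case (b) we have $q_i+k=\kappa_i$, and the rows $\xi_i=\zeta_i$ of (F1) satisfy both (C1) and (C2).

For density, let $(A,B)$ be controllable, take $\zeta_i$ and $g_i$ from (F1), and put $\zeta_i=0$ for $\mu<i\le m$. Choose $(\zeta_1',\dots,\zeta_m')$ arbitrarily close to $(\zeta_1,\dots,\zeta_m)$ such that its first $r$ rows satisfy (C2). The rows $\zeta_i'A^j$, $0\le j<\kappa_i$, still form a basis. So the equations \eqref{eq:brun}, with $\zeta_i'$ in place of $\zeta_i$, have a unique solution $B'$, and $B'\to B$ as $\zeta'\to\zeta$. By (F1), $(A,B')$ is controllable with the same indices. Since $q_i-L-2\le\kappa_i-2$, the family $(\zeta_i',q_i)_{i=1}^r$ satisfies (C1) for $B'$. Thus $\gamma(A,B')=\Delta$.

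Finally, consider the set of $B$ for which $(A,B)$ is controllable and $\gamma(A,B)<\Delta$. Only finitely many lists $(q_i)$ and $(\kappa_i)$ are involved, so this set is semialgebraic by the Tarski--Seidenberg theorem. By the density statement it has empty interior, and therefore measure zero. \qed

\paragraph*{Proof of Corollary~\ref{cor:fraction}}
An optimal family satisfying \eqref{eq:normal} has $q_i\le\kappa_1+L$, and so
\[
q_i\le\frac{\kappa_1+L}{\kappa_1+L+k}\,(q_i+k).
\]
By (C2), $\sum_i(q_i+k)\le n$. Summing gives \eqref{eq:fraction}.

If $n=m\kappa$, almost every pair is controllable with $d_1=n$ and all indices equal to $\kappa$. So is every pair with $d_1=n$ and $B$ invertible, where $\kappa=1$. For such pairs, \eqref{eq:rec} gives $\Delta_j=\min\{j(\kappa+L),\,n-jk\}$. The first term is the minimum for $j\le a$ and the second for $j>a$. Since $a<m$, the maximum is attained at $j=a$ or $j=a+1$, and it equals the right side of \eqref{eq:generic}. Now use Theorem~\ref{thm:formula}: case (c) if $B$ is invertible, and otherwise its last statement together with Fubini's theorem. \qed

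\paragraph*{Proof of Corollary~\ref{cor:io}}
Projecting the states to $\R^n/\cO$ gives a data set of $(\hat A,\hat B,\hat C,D)$ with the same inputs and outputs, and every data set of that system arises in this way. Denote its data matrix by $\hat\cH_L$; its subspace is $\hat\cS=(\cS+\cO)/\cO$. The linear map
\[
(\hat x_0,u_{[0,L-1]})\mapsto(u_{[0,L-1]},y_{[0,L-1]})
\]
sends $\hat\cS\times\R^{mL}$ onto $\cB$ and $\im\hat\cH_L$ onto $\cP$. So $\dim\cB-\dim\cP$ is at most the defect of the projected data, and Theorem~\ref{thm:graded} gives \eqref{eq:io}. If $L$ is at least the observability index, the map is injective, and Theorem~\ref{thm:exact} gives (a).

The sufficiency in (b) follows from \eqref{eq:io}. Suppose $k<\hat d_1$. By observability, $\hat C\beta(\hat A)\ne0$ for each of the finitely many monic proper divisors $\beta$ of the minimal polynomial of $\hat A$. Choose a row $c$ such that $c\hat C\beta(\hat A)\ne0$ for all of them, and put $\xi=c\hat C$. The least-degree polynomial annihilating $\xi$ then has degree $\hat d_1$, so $\xi,\xi\hat A,\dots,\xi\hat A^k$ are independent. Apply Lemma~\ref{lem:realize} to $(\hat A,\hat B)$ with $r=q_1=1$ and $v_1=(\xi,0,0,\dots)$. The resulting data set is persistently exciting of order $L+k$, and every element of its space $\cP$ satisfies $c(y_0-Du_0)=0$. The elements of $\cB$ with $\xi\hat x_0\ne0$ do not, so $\cP\ne\cB$. \qed

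\end{document}
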